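# WHEN OVERLAPPING EVALUATIONS COMPOSE: RADIAL PROTECTION AT A LOGARITHMIC PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Radial confidence bounds protect every mixture of $d$ sequentially learned treatment rules, even when earlier evaluations steer later fits. The known construction needs disjoint evaluations, and its critical value grows like $d/2$. We extend radial protection to overlapping evaluations with the same assumptions, target, and standard-error scale. For equal cohorts and error levels up to 5%, reuse strictly lowers the critical value for every $d\ge2$. Evaluating each rule on all later cohorts lowers it to $(\tfrac12+o(1))\log d$. This rate and its constant are optimal among all bands that are valid for every learner, including bands with arbitrary centers and access to the raw data. The calibration rests on a comparison showing that identical versions are least favorable for expected shortfall. Under uniform regularity, the number of versions may grow at any rate relative to the cohort size.

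## 1 INTRODUCTION

A team retrains its targeting model whenever a new cohort of trial participants arrives. After a year it holds dozens of versions. It wants to choose a treatment budget, split future recipients among the versions, and report a lower bound on the resulting gain. Each version was built with knowledge of the earlier evaluations, so the models cannot be treated as fixed in advance.

Anonymous (2026), hereafter LP, address this problem with a *radial* bound (their Theorem 3). Each version is evaluated on the next cohort only, which makes the studentized errors asymptotically independent. The resulting critical value $c_d^+$ is the smallest possible for that estimator, but it grows linearly in the number of versions. For overlapping evaluations, LP average separate bands instead. On the radial scale, this *rectangular* construction has a worst-case critical value of order at least $\log^2d$ (Section 4).

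We keep the radial shape and scale and move the center by reusing later cohorts. The role of $d$ is then taken by

$$H=\sum_{k=1}^d\frac{m_k}{m_k+\dots+m_d},\tag{1}$$

where $m_k$ is the size of cohort $k$. Equal cohorts give $H=\log d+O(1)$. Theorem 2 contains LP's coverage guarantee as a special case and attains the multiplier $\sqrt{H/2}+O(1)$. Theorem 3 shows that no valid procedure can improve this multiplier by more than an additive constant. Theorem 5 lets $d$ grow with the sample.

**Related work.** The targets, regularity conditions, single-version expansion, all-suffix estimator, and radial identity (5) are due to LP. Their studentization follows adaptive policy evaluation (Luedtke & van der Laan, 2016; Bibaut et al., 2021). The cram method also evaluates on all later batches, and gives an interval for the final rule under a stability condition (Jia et al., 2024).

Our upper bound combines classical tools: Gaussian and comonotone comparison (Kahane, 1986; Tchen, 1980) and Hardy's inequality (Hardy et al., 1952). Bounding a quantile through an extremal expected shortfall is familiar from martingale inequalities and risk aggregation (Bentkus, 2004; Embrechts et al., 2015). Our lower bound is related to Chen & Andrews (2023), who show that last-batch inference is optimal when coverage must hold conditionally on an arbitrary design. We require only unconditional coverage. Making part of the data uninformative to the analyst is also a device in adaptive data analysis (Nissim et al., 2018).

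## 2 HOW REUSE CHANGES THE ERROR LAW

Take two versions and two equal cohorts, and let $\zeta_{kj}$ be the standardized error of version $k$ on cohort $j$. Evaluating the first version twice gives the errors

$$T_1=(\zeta_{11}+\zeta_{12})/2,\qquad T_2=\zeta_{22}.$$

The first variance has been halved. However, the learner can choose the correlation between $\zeta_{12}$ and $\zeta_{22}$ after seeing $\zeta_{11}$. The joint law of $(T_1,T_2)$ therefore depends on the learner and need not be Gaussian.

To describe all such laws, define a *feedback experiment* to be a random $d\times d$ correlation matrix $C$, with leading $j\times j$ blocks $C_j$, and random vectors $\zeta_j=(\zeta_{kj})_{k\le j}$ such that

$$\zeta_j\mid(C_j,\zeta_1,\dots,\zeta_{j-1})\sim N(0,C_j),\qquad j=1,\dots,d.$$

Write $\mathrm{ES}_\beta(V)$ for the average of the quantiles of $V$ over levels in $(1-\beta,1)$. This expected shortfall is subadditive and equals $t+E(V-t)_+/\beta$ when $t$ is the $(1-\beta)$ quantile (Rockafellar & Uryasev, 2002). Positive parts of vectors are coordinatewise, norms are Euclidean, and $\xi\sim N(0,I_d)$.

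**Proposition 1 (Identical versions are least favorable).** *Let $B=(b_{kj})$ be a deterministic nonnegative upper-triangular matrix, and put $T_k=\sum_{j\ge k}b_{kj}\zeta_{kj}$. In every feedback experiment and for every real $t$,*

$$E(\|T_+\|^2-t)_+\le E(\|(B\xi)_+\|^2-t)_+.\tag{2}$$

*Consequently, the $(1-\beta)$ quantile of $\|T_+\|^2$ is at most $\mathrm{ES}_\beta(\|(B\xi)_+\|^2)$.*

The right side corresponds to a learner that never changes its model. It can be simulated without estimating any correlation. Appendix B.1 gives the proof.

## 3 RADIAL BOUNDS WITH OVERLAPPING EVALUATIONS

### 3.1 GAINS AND REUSE WEIGHTS

We observe $n$ i.i.d. records $(X,A,Y)$ with treatment effect $\tau(X)$, divided into a burn-in cohort $I_0$ and evaluation cohorts $I_1,\dots,I_d$. Version $k$ is a score $s_k$ and a nuisance fit, both determined by the history $\mathcal F_{k-1}$ preceding $I_k$. The rule $\pi_{k,q}$ treats the top population fraction $q$ under $s_k$, with independent tie keys. For $q$ in a finite grid $\mathcal Q\subset(0,1)$ and $\lambda$ in the simplex $\Lambda$, the targets are

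$$G_k(q)=E\{\pi_{k,q}\,\tau(X)\mid\mathcal F_{k-1}\},\qquad G^\lambda(q)=\sum_k\lambda_kG_k(q).$$

Put $m_k=|I_k|$, $M_k=\sum_{j\ge k}m_j$, and $v_k=m_k/M_k$, so that $H=\sum_kv_k$. Outside Section 5, $d$ is fixed and $m_k/n\to r_k>0$. Ratios of cohort sizes in critical values are read as their limits. We use LP's conditions A1–A4, recalled in Appendix A.

For $j\ge k$, let $\widehat G_{kj}(q)$ be LP's augmented inverse-probability estimate of version $k$ on cohort $j$. Let $\widehat\sigma_k(q)$ consistently estimate its per-observation standard deviation. A *reuse scheme* is a deterministic nonnegative upper-triangular matrix $W=(w_{kj})$ whose rows sum to one. Set

$$\widehat G_k^W=\sum_{j\ge k}w_{kj}\widehat G_{kj},\qquad \widehat{\mathrm{se}}(q,\lambda)=\Big\{\sum_k\lambda_k^2\,\widehat\sigma_k^2(q)/m_k\Big\}^{1/2}.\tag{3}$$

The scale is exactly LP's and does not depend on $W$. Disjoint evaluation is $W=I$. The *all-suffix* scheme is $w_{kj}=m_j/M_k$. It agrees to first order with the estimate $\bar G_k$ computed on the pooled sample $I_k\cup\dots\cup I_d$.

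### 3.2 RECENTER THE RADIAL BOUND

Consider the lower bound

$$L^W(q,\lambda)=\sum_k\lambda_k\widehat G_k^W(q)-\sqrt{c_q}\;\widehat{\mathrm{se}}(q,\lambda).\tag{4}$$

With $\widehat T_k=\sqrt{m_k}(\widehat G_k^W-G_k)/\widehat\sigma_k$, Cauchy–Schwarz and its equality case give

$$\sup_{\lambda\in\Lambda}\frac{\{\sum_k\lambda_k(\widehat G_k^W-G_k)\}_+}{\widehat{\mathrm{se}}(q,\lambda)}=\|\widehat T_+\|.\tag{5}$$

Put $b_{kj}=w_{kj}\sqrt{m_k/m_j}$. Define $c_W(\beta)$ as the supremum, over feedback experiments, of the $(1-\beta)$ quantile of $\|T_+\|^2$. The variables $\zeta_{kk}$ are always independent standard normals. Hence $c_I(\beta)$ is LP's critical value $c_d^+(1-\beta)$, the $(1-\beta)$ quantile of $\|\xi_+\|^2$.

**Theorem 2 (Radial protection with reuse).** *Assume A1–A4, and let all error levels lie in $(0,1/2)$.*

*(a) For every reuse scheme, if $\sum_q\beta_q\le\alpha$ and $c_q\ge c_W(\beta_q)$, then*

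$$\liminf_nP\{G^\lambda(q)\ge L^W(q,\lambda)\ \ \forall(q,\lambda)\in\mathcal Q\times\Lambda\}\ge1-\alpha.\tag{6}$$

*At a single budget, no constant below $c_W(\beta)$ gives coverage $1-\beta$ for all trials and learners satisfying A1–A4.*

*(b) If $d\ge2$, $m_1\le m_2$, and $\beta\le0.05$, some reuse scheme has $c_W(\beta)<c_d^+(1-\beta)$.*

*(c) For the all-suffix scheme, put $\bar c(\beta)=\mathrm{ES}_\beta(\|(B\xi)_+\|^2)$ and $z=\Phi^{-1}(1-\beta)$. Then*

$$c_W(\beta)\le\bar c(\beta)\le\min\left\{\Big(\sqrt{H/2}+\sqrt{8\log(e/\beta)}\Big)^2,\ \ H\Big(1+\frac{z\varphi(z)}{\beta}\Big)\right\}.\tag{7}$$

Two facts explain (7). Reuse reduces the variance of $T_k$ to $v_k$, so $E\|T_+\|^2=H/2$ for every learner. Hardy's inequality gives $\|B\|_{\mathrm{op}}\le2$ for all cohort sizes, so the least favorable norm fluctuates on a constant scale.

### 3.3 COMPARE WITH EVERY VALID BAND

Changing the center has improved a constant that was sharp for its own estimator. A third estimator might do better still, for example by using control variates or by evaluating versions on their training data. The next result limits all such gains.

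Fix one budget and suppress it. Call a band *protected at level $\beta$* if its limiting simultaneous coverage over $\Lambda$ is at least $1-\beta$ for every sequence of laws and learners satisfying A1–A4. The band may be any measurable function of the raw data, the fitted versions, and independent randomness. It is not told which algorithm produced the versions. Write $\bar G^\lambda=\sum_k\lambda_k\bar G_k$ and $Q=\sum_kv_k(\xi_k)_+^2$.

**Theorem 3 (Lower bound for all protected bands).** *Let $x,\varepsilon>0$. For every lower band $L$ protected at level $\beta$, there are a randomized trial and a learner satisfying A1–A4, and fixed weights $\lambda$, such that*

$$\limsup_nP\{\bar G^\lambda-L(\lambda)\ge x\,\widehat{\mathrm{se}}(\lambda)\}\ge P(Q>x^2)-\beta-\varepsilon.\tag{8}$$

*In this trial, $(\bar G^\lambda-G^\lambda)/\widehat{\mathrm{se}}(\lambda)$ has a centered normal limit with variance at most one. For a protected two-sided band $[L,U]$, the corresponding conclusion is*

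$$\limsup_nP\{U(\lambda)-L(\lambda)\ge2x\,\widehat{\mathrm{se}}(\lambda)\}\ge P(Q>x^2)-2\beta-\varepsilon.\tag{9}$$

The variable $Q$ has mean $H/2$ and variance at most $5H/4$. Every protected certificate must therefore, in some trial, fall about $\sqrt{H/2}$ standard errors below the true value of a fixed mixture.

**Corollary 4 (Optimal multiplier).** *Let $\kappa^*(\beta)$ be the infimum of those $\kappa$ for which some two-sided band protected at level $\beta$ has half-width at most $\kappa\,\widehat{\mathrm{se}}(\lambda)$ for all $\lambda$. For every $d$, all cohort proportions, and $\beta\le1/4$,*

$$\sqrt{H/2}-\sqrt{5/2}\ \le\ \kappa^*(\beta)\ \le\ \sqrt{H/2}+\sqrt{8\log(2e/\beta)}.$$

*For equal cohorts and fixed $\beta$, it follows that $\kappa^*(\beta)^2\sim\frac12\log d$.*

## 4 BENEFITS AND COSTS OF REUSE

At one budget, LP's all-suffix rectangle has radius $\sum_k\lambda_kz_k\widehat\sigma_k/\sqrt{M_k}$, where $z_k=\Phi^{-1}(1-\alpha_k)$ and $\sum_k\alpha_k\le\beta$. By Cauchy–Schwarz, its largest squared multiplier on the scale (3) is $\sum_kv_kz_k^2$. The $i$th largest $\alpha_k$ is at most $\beta/i$. With equal cohorts, rearrangement thus gives, for every allocation,

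$$\sum_kv_kz_k^2\ge\sum_{i=1}^d\frac{\{\Phi^{-1}(1-\beta/i)\}^2}{i}\sim\log^2d.$$

Table 1: Leading squared multipliers as $d\to\infty$, for equal cohorts, equal variances, and fixed $\beta$. The rectangle uses $\alpha_k=\beta/d$.

| Bound | Worst weights | Equal mixture | Newest version | Oldest version |
|---|---|---|---|---|
| Disjoint radial (LP) | $d/2$ | $d/2$ | $d/2$ | $d/2$ |
| All-suffix rectangle (LP) | $2\log^2d$ | $8\log d$ | $2\log d$ | $2(\log d)/d$ |
| All-suffix radial (Theorem 2) | $\frac12\log d$ | $\frac12\log d$ | $\frac12\log d$ | $\frac12\log d$ |

The rectangle remains better for an old version used alone. The leading terms are approached slowly, but the gain over disjoint radial bounds appears at practical sizes. At $\beta=0.05$, (7) gives $\bar c\le4.393H$. This is below 20 for $d=52$ and below 29 for $d=365$. Cornish–Fisher approximations to $c_d^+(0.95)$ are about 40 and 219.

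Reuse also has costs. Coverage can exceed its nominal level, whereas disjoint evaluation is exact at one budget. For small $d$, the bound $\bar c$ can exceed $c_d^+$. In that range, (12) below calibrates the strict improvement in part (b), whose size we do not quantify. The union bound across budgets is unchanged. LP's cost adjustment and integer-quota correction use only the event in (6), so they apply to (4).

## 5 FROM A FIXED TO A GROWING NUMBER OF VERSIONS

The logarithmic rate matters most under frequent retraining, when each cohort is a vanishing fraction of the sample. Uniform regularity extends the calibration to this setting. Let $\Gamma_k$ be the fitted signal, $g_k(r)$ its conditional mean at population rank $r$, and $\sigma_k(q)$ its influence standard deviation (Appendix A).

**Theorem 5 (Arbitrarily many versions).** *Consider an i.i.d. randomized trial with known propensity, equal cohorts of size $m\to\infty$, and any number $d=d_m$ of predictable versions. Suppose there are constants $K_0,\gamma>0$ such that, almost surely, for all $k$, $q\in\mathcal Q$, and $r\in[0,1]$,*

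$$|\Gamma_k|\le K_0,\qquad\sigma_k(q)\ge1/K_0,\qquad|g_k(r)-g_k(1-q)|\le K_0|r-(1-q)|^\gamma.$$

*Use the pooled estimates $\bar G_k$ and the variance estimates in Appendix D.1. For fixed levels with $\sum_q\beta_q\le\alpha$ and every fixed $\delta>0$, (6) holds with multiplier $\sqrt{c_q}=\sqrt{\bar c(\beta_q)}+\delta$.*

## 6 CONCLUSION

Radial protection survives overlapping evaluations and arbitrary feedback. Reuse replaces the number of versions by the effective number $H$, and no protected band improves the resulting multiplier by more than an additive constant. The exact optimum for a given small $d$ remains open.

## A STATISTICAL SETUP AND GAUSSIAN LIMITS

### A.1 SIGNALS AND CONDITIONS

With fitted outcome regressions $\widehat\mu_a$ and propensity $\widehat e$, version $k$ uses the signal

$$\Gamma_k=\widehat\mu_1-\widehat\mu_0+\frac{A(Y-\widehat\mu_1)}{\widehat e}-\frac{(1-A)(Y-\widehat\mu_0)}{1-\widehat e}.$$

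Let $R_k$ be the uniform population rank under $s_k$ after tie-breaking, so that $\pi_{k,q}=\mathbf 1\{R_k>1-q\}$. Write $E_{k-1}$ for expectation over a fresh record given $\mathcal F_{k-1}$, and $g_k(r)=E_{k-1}(\Gamma_k\mid R_k=r)$. Fix $q$. Let $\sigma_k^2$ be the conditional variance of $\pi_{k,q}\{\Gamma_k-g_k(1-q)\}$, and let $\psi_k$ be this variable after centering and division by $\sigma_k$.

The estimate on a sample is the average of $a_i\Gamma_{ki}$. Here $a_i\in[0,1]$ selects the top fraction $q$ of that sample, with at most one fractional record.

LP's conditions allow the law and the learner to depend on $n$.

- **A1.** Records and tie keys are i.i.d., the partition is independent of them, evaluation fractions are bounded below, and version $k$ is $\mathcal F_{k-1}$-measurable.
- **A2.** Consistency, no interference, exchangeability, and overlap hold, and $E_{k-1}|\Gamma_k|^{2+\delta}=O_p(1)$ for some $\delta>0$.
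- **A3.** $E_{k-1}(\pi_{k,q}\Gamma_k)-G_k(q)=o_p(n^{-1/2})$ for $q\in\mathcal Q\cup\{1\}$.
- **A4.** $g_k(1-q)=O_p(1)$, the function $g_k$ varies by $o_p(1)$ on $O(n^{-1/2})$ neighborhoods of $1-q$, and $1/\sigma_k=O_p(1)$.

Given $\mathcal F_{k-1}$, each $I_j$ with $j\ge k$ is an i.i.d. sample of size proportional to $n$. LP's Proposition 4 therefore gives

$$\frac{\sqrt{m_j}\,(\widehat G_{kj}-G_k)}{\sigma_k}=\zeta^n_{kj}+o_p(1),\qquad\zeta^n_{kj}=m_j^{-1/2}\sum_{i\in I_j}\psi_{ki}.\tag{10}$$

The same expansion holds on the pooled suffix (LP, Appendix C.2).

### A.2 THE LIMIT EXPERIMENT

**Lemma 6.** *Every subsequence has a further subsequence along which $\widehat T$ converges in law to the vector $T$ of a feedback experiment. In every feedback experiment, $\|T_+\|^2$ has no atom in $(0,\infty)$.*

*Proof.* Let $C^n$ be the correlation matrix of $(\psi_1,\dots,\psi_d)$ at a fresh record, with the fits held fixed. The collection $(C^n,\zeta^n)$ is tight, and $(C_j^n,\zeta_1^n,\dots,\zeta_{j-1}^n)$ is $\mathcal F_{j-1}$-measurable. By A2, A4, and Lyapunov's theorem,

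$$E\{\exp(it^\top\zeta_j^n)\mid\mathcal F_{j-1}\}-\exp(-t^\top C_j^nt/2)\to0$$

in probability, and hence in $L^1$. Multiply by a bounded continuous function of $(C_j^n,\zeta_1^n,\dots,\zeta_{j-1}^n)$, take expectations, and pass to a weak limit. This shows that the limit is a feedback experiment. By (10), $\widehat T_k=\sum_jb_{kj}\zeta_{kj}^n+o_p(1)$, which proves the first claim.

If $\|T_+\|^2=c>0$, then $\sum_{k\in S}T_k^2=c$ for some nonempty $S$. Fix $S$, and let $j$ be the last cohort with $b_{kj}>0$ for some $k\in S$. Given $(C_j,\zeta_1,\dots,\zeta_{j-1})$, the sum is a polynomial in a standard Gaussian vector with nonzero quadratic part. It equals $c$ with probability zero. ∎

## B PROOFS OF PROTECTION

### B.1 PROOF OF PROPOSITION 1

We use the following Gaussian comparison (Kahane, 1986). Let $U,U'$ be centered Gaussian vectors with equal coordinate variances and $\operatorname{Cov}(U_k,U_l)\le\operatorname{Cov}(U'_k,U'_l)$. Suppose $f$ is smooth, its derivatives grow polynomially, and $\partial_k\partial_lf\ge0$ for $k\ne l$. Then $Ef(U)\le Ef(U')$.

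For such an $f$, put $f_j(x)=Ef(x+\sum_{l>j}b_{\cdot l}\xi_l)$. This function also has nonnegative mixed partials. Given $(C_j,\zeta_1,\dots,\zeta_{j-1})$, the contribution of cohort $j$ to $T$ is Gaussian with covariances

$$b_{kj}b_{lj}C_{kl}\le b_{kj}b_{lj},$$

and equality holds for $k=l$. If $T^{(j)}$ is the sum of the first $j$ contributions, the comparison gives $Ef_j(T^{(j)})\le Ef_{j-1}(T^{(j-1)})$. Iterating yields $Ef(T)\le Ef(B\xi)$.

The function $(\|x_+\|^2-t)_+$ is a convex function of a sum of nondecreasing functions of single coordinates, so it is supermodular. Its Gaussian mollifications satisfy the conditions on $f$. Quadratic growth allows passage to the limit, proving (2).

Finally, if $c$ is the $(1-\beta)$ quantile of $\|T_+\|^2$, then $\beta(c-t)\le E(\|T_+\|^2-t)_+$. Take $t$ to be the $(1-\beta)$ quantile of $\|(B\xi)_+\|^2$. ∎

### B.2 VALIDITY AND SHARPNESS: THEOREM 2(a)

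By (5), coverage fails at $q$ exactly when $\|\widehat T_+\|^2>c_q$. Since $T_d\sim N(0,1)$ and $\beta_q<1/2$, we have $c_q>0$. Lemma 6 bounds every subsequential limit of the failure probability by $\beta_q$. A union bound gives (6).

If $c<c_W(\beta)$, some feedback experiment has $P(\|T_+\|^2>c)>\beta$. We realize it in a trial. Take $X=(X_0,X')$, with $X_0$ uniform and $X'\sim N(0,I_d)$ independent. Let the propensity be $1/2$, all outcomes be zero, and every score be $X_0$. Version $k$ uses $\widehat\mu_0=\widehat\mu_1=-u_k^\top X'/2$ for a unit vector $u_k$. Then

$$\Gamma_k=(2A-1)u_k^\top X',\qquad g_k=0,\qquad\sigma_k^2=q,$$

and A1–A4 hold. The observable vectors

$$\Xi_j=\Big(\sum_{i\in I_j}a_i^2\Big)^{-1/2}\sum_{i\in I_j}a_i(2A_i-1)X_i'$$

are independent $N(0,I_d)$, and $\sqrt{m_j/q}\,\widehat G_{kj}=\{1+o(1)\}u_k^\top\Xi_j$. Put $\zeta_{kj}=u_k^\top\Xi_j$.

Before cohort $k$, the learner draws $C_k$ from its conditional law in the given experiment, given $(C_{k-1},\zeta_1,\dots,\zeta_{k-1})$. A burn-in value of $X_0$ supplies the randomness. It then chooses $u_k$ by the Cholesky recursion so that $u_1,\dots,u_k$ have Gram matrix $C_k$. By induction, $(C,\zeta)$ has the prescribed law. Limiting noncoverage therefore exceeds $\beta$. ∎

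### B.3 STRICT IMPROVEMENT: THEOREM 2(b)

Put $c=c_d^+(1-\beta)$. Set $w_{11}=1-t$ and $w_{12}=t$, and leave the other rows of $I$ unchanged. In any feedback experiment write $x=\zeta_{11}$, $\rho=C_{12}$, and $Z_k=\zeta_{kk}$. Then

$$\|T_+\|^2=\{(1-t)x+ty\}_+^2+V,\tag{11}$$

where

$$V=\sum_{k\ge2}(Z_k)_+^2,\qquad y=\sqrt{m_1/m_2}\,\big(\rho Z_2+\sqrt{1-\rho^2}\,Z_0\big).$$

After enlarging the probability space if necessary, $Z_0,Z_2,\dots,Z_d$ are independent standard normals, independent of $(x,\rho)$. Noncoverage at a critical value $c'$ is thus at most

$$\Pi_t(c')=\int\max_{|\rho|\le1}P\{\|T_+\|^2\ge c'\mid x,\rho\}\,\varphi(x)\,dx.\tag{12}$$

For $t>0$, the argument of Lemma 6 excludes conditional atoms at $c$. Let $\Pi_t^*$ be the probability that (11) exceeds $c$ when $y$ is replaced by $y^*=|Z_2|$. Note that $\Pi_0^*=\beta$.

**Step 1: $\Pi_t(c)\le\Pi_t^*+o(t)$ as $t\downarrow0$.** On $\{V=0\}$, failure means that $y$ exceeds a threshold $a$ determined by $x$. Since $y$ is conditionally centered normal with variance at most one,

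$$P(y>a,\ Z_2\le0\mid x,\rho)\le\min\{1-\Phi(a),\tfrac12\}=P(y^*>a,\ Z_2\le0).$$

The variables $Z_3,\dots,Z_d$ are independent of these events. Replacement by $y^*$ therefore cannot decrease this part of the failure probability.

On $\{V>0\}$, condition on $Z_0$, on the signs and negative parts of $Z_2,\dots,Z_d$, and on the direction of their positive part. Then $\varrho=\sqrt V$ has a bounded chi density $p$, continuous on $(0,\infty)$. Both $y$ and $y^*$ are affine in $\varrho$. For $\varrho\le\sqrt c$, both are bounded in absolute value by $J=\sqrt c+(-Z_2)_++|Z_0|$.

Fix $x$ with $x_+^2\ne c$. For either variable, the failure indicator can differ from its value at $t=0$ only if

$$\varrho\le\sqrt c\quad\text{and}\quad|\varrho^2+x_+^2-c|\le2t(|x|+J)^2.$$

These values of $\varrho$ have Lebesgue measure at most $4t(|x|+J)^2|c-x_+^2|^{-1/2}$. The difference quotients of the failure probabilities hence have an integrable envelope that does not depend on $\rho$.

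If $x_+^2>c$, the quotients are eventually zero. Otherwise put $\varrho_0=(c-x_+^2)^{1/2}$. Applying the implicit function theorem to the boundary in (11) shows that they converge, uniformly in $\rho$, to

$$p(\varrho_0)\,x_+\{y(\varrho_0)-x\}/\varrho_0,$$

and likewise with $y^*$. The term in $Z_0$ averages to zero, and $\sqrt{m_1/m_2}\,\rho Z_2\le|Z_2|$. The averaged limit for $y$ is thus at most that for $y^*$. Dominated convergence completes the step.

**Step 2: $\Pi_t^*$ has negative derivative at zero.** Integrate $x$ first. With $u=\sqrt{c-V}$, the derivative is

$$D=E[\varphi(u)(|Z_2|-u);\,V<c].$$

Let $f_\nu$ be the $\chi^2_\nu$ density, let $N\sim\mathrm{Binomial}(d-2,1/2)$, and put $e_a=Ef_{N+a}(c)$. We have $\varphi(u)=\sqrt{2/\pi}\,f_2(u^2)$ and $u\varphi(u)=f_3(u^2)$. The measure $z\varphi(z)\,dz$ on $z>0$ is $(2\pi)^{-1/2}$ times the $\chi_2$ law. Splitting on the sign of $Z_2$ and convolving gives

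$$D=\frac{e_2+e_4}{\pi}-\frac{e_3+e_4}{2}.$$

For $\nu=N+2\le d$,

$$\frac{f_{\nu+1}(c)}{f_\nu(c)}=\frac{\sqrt c}{E\chi_\nu}\ge\sqrt{c/d},\qquad\frac{f_{\nu+2}(c)}{f_\nu(c)}=\frac c\nu\ge c/d.$$

The variable $\|\xi_+\|^2$ has mean $d/2$ and variance $5d/4$. Cantelli's inequality gives

$$P(\|\xi_+\|^2>0.3d)\ge\frac{0.04d}{1.25+0.04d}>0.06,$$

so $c\ge0.3d$. Consequently,

$$D\le e_2\Big\{\frac1\pi-\frac{\sqrt{0.3}}2-0.3\Big(\frac12-\frac1\pi\Big)\Big\}<-0.01\,e_2<0.$$

**Step 3: lower the constant.** Steps 1 and 2 give $t>0$ with $\Pi_t(c)<\beta$. The probability in (12) is upper semicontinuous in $(\rho,c')$ and nonincreasing in $c'$. Its maximum over the compact range of $\rho$ is therefore left-continuous in $c'$. By dominated convergence, so is $\Pi_t$. Some $c'<c$ thus has $\Pi_t(c')<\beta$, and $c_W(\beta)\le c'$. ∎

### B.4 THE LOGARITHMIC BOUND: THEOREM 2(c)

Proposition 1 gives $c_W\le\bar c$. Here $b_{kj}=\sqrt{m_km_j}/M_k$ for $j\ge k$, so $(B\xi)_k\sim N(0,v_k)$. Subadditivity yields

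$$\bar c\le H\,\mathrm{ES}_\beta\{(\xi_1)_+^2\}=H\{1+z\varphi(z)/\beta\}.$$

For the other bound, we recall the telescoping proof of Hardy's inequality. Given $x\in\mathbb R^d$, let $\bar x_k=M_k^{-1}\sum_{j\ge k}m_jx_j$, with $M_{d+1}=\bar x_{d+1}=0$. Use $m_kx_k=M_k\bar x_k-M_{k+1}\bar x_{k+1}$ and $2\bar x_k\bar x_{k+1}\le\bar x_k^2+\bar x_{k+1}^2$ to obtain

$$2m_kx_k\bar x_k-m_k\bar x_k^2\ge M_k\bar x_k^2-M_{k+1}\bar x_{k+1}^2.$$

Summing gives $\sum_km_k\bar x_k^2\le2\sum_km_kx_k\bar x_k$. Cauchy–Schwarz then gives $\sum_km_k\bar x_k^2\le4\sum_km_kx_k^2$, which says that $\|B\|_{\mathrm{op}}\le2$.

Thus $\|(B\xi)_+\|$ is a 2-Lipschitz function of $\xi$ with mean at most $\sqrt{H/2}$. An $\ell$-Lipschitz function of $\xi$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$ (Boucheron et al., 2013, Theorem 5.6). The $(1-p)$ quantile of the norm is therefore at most $\sqrt{H/2}+\sqrt{8\log(1/p)}$. Average its square over $p\in(0,\beta)$. Minkowski's inequality and $\beta^{-1}\int_0^\beta\log(1/p)\,dp=\log(e/\beta)$ give (7). ∎

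## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 3

We construct a learner whose training data reveal almost nothing about the gain of the version it selects.

**The trials.** Choose $\Delta>0$, an integer $N$, and then $p\in(0,q)$ with $dNp<1-q$. The covariate falls in each cell $(k,\ell)$, for $k\le d$ and $\ell\le N$, with probability $p$. Otherwise it falls in a null cell. Treatment is independent Bernoulli$(1/2)$, and $Y(a)=(a-\frac12)\Gamma$, where

$$\Gamma\sim N\big(h_{k\ell}/\sqrt{np},\,1\big)\ \text{ in cell }(k,\ell),\qquad\Gamma=0\ \text{ in the null cell}.$$

With zero outcome regressions, the fitted signal is $\Gamma$.

Version $k$ selects a cell $(k,\ell_k)$. It gives that cell score 2, the null cell score 1, and all others score 0. The budget boundary lies strictly inside the null cell, so $g_k$ vanishes near $1-q$. Also $\sigma_k^2\to p$. Conditions A1–A4 hold for every fixed $h$ and every predictable selection rule.

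**The learners.** Under independent standard normal priors on the $h_{k\ell}$, the data preceding $I_k$ give posteriors $N(\mu_{k\ell},\nu_{k\ell}^2)$. Here $\nu_{k\ell}^{-2}=1+n_{k\ell}/(np)$, where $n_{k\ell}$ is the earlier count in the cell. Put $e_{k\ell}=(h_{k\ell}-\mu_{k\ell})/\nu_{k\ell}$. For constants $\omega_{k\ell}\in[0,1]$, let $\ell_k$ be the first index with

$$\omega_{k\ell}<\mathbf 1\{|e_{k\ell}|\le\Delta\}\,\varphi(\Delta)/\varphi(e_{k\ell}),$$

and let $\ell_k=1$ if there is none.

For each fixed $\theta=(h,\omega)$, this is a deterministic predictable learner, so a protected band must be valid for it. Now give $h$ its prior and make the $\omega_{k\ell}$ independent uniforms. By Fatou's lemma, limiting coverage is still at least $1-\beta$.

**Errors are almost independent of the observations.** Let $\mathcal O$ contain all data, the selected cells, and the band's randomness. Let $n_k'$ be the count of the selected cell in $I_k\cup\dots\cup I_d$. Let $S_k$ be the sum of its centered signals there, divided by $\sqrt{n_k'}$. If that count is zero, let $S_k$ be an independent standard normal.

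Condition on all covariates, treatments, and tie keys. The $d$ groups of cells are then independent. Within group $k$, condition also on the outcomes preceding $I_k$. The $e_{k\ell}$ are i.i.d. standard normal, and each is accepted with probability $2\Delta\varphi(\Delta)$. Given first acceptance at $\ell$, the variable $e=e_{k\ell}$ is uniform on $[-\Delta,\Delta]$. It is independent of the parameters and later outcomes of the other cells.

The later outcomes in the selected cell are equivalent to residuals independent of $(e,S_k)$, together with

$$e+t_kS_k,\qquad t_k=\sqrt{np/n_k'}\big/\nu_{k\ell}.$$

Here $S_k$ is standard normal and independent of $e$. By the law of large numbers, $t_k\le\sqrt{2/r_d}+o_p(1)$, uniformly over the finitely many cells. Shifting a uniform law shows that $(e+t_kS_k,S_k)$ is within total variation $t_k/(2\Delta)$ of the independent pair $(e,S_k)$.

Average over the conditioning and combine the groups. The law of $(\mathcal O,S)$ is then within $\delta+o(1)$ of a law under which $S\sim N(0,I_d)$ is independent of $\mathcal O$, where

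$$\delta=d\left[\frac{\sqrt{2/r_d}}{2\Delta}+\{1-2\Delta\varphi(\Delta)\}^N\right].$$

Choosing $\Delta$ and then $N$ makes $\delta$ arbitrarily small. If $S'\sim N(0,I_d)$ is independent of everything, the triangle inequality gives

$$d_{\mathrm{TV}}\{(\mathcal O,S),(\mathcal O,\pm S')\}\le2\delta+o(1).\tag{13}$$

**From independence to width.** Put $T_k=\sqrt{v_k}S_k$ and $T_k'=\sqrt{v_k}S_k'$. For a nonnegative unit vector $u$, define $\lambda(u)\in\Lambda$ by $\lambda_k(u)\propto u_k\sqrt{r_k}$. With probability tending to one, each empirical budget boundary lies in the null cell. Hence $\bar G_k-G_k=\sqrt{p/M_k}\,S_k+o_p(n^{-1/2})$, and, uniformly in $u$,

$$\frac{\bar G^{\lambda(u)}-G^{\lambda(u)}}{\widehat{\mathrm{se}}\{\lambda(u)\}}=u^\top T+o_p(1).\tag{14}$$

For fixed $\theta$, the $S_k$ are independent standard normals. Since $v_k\le1$, this proves the normal-limit assertion.

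Let $D(u)=\{\bar G^{\lambda(u)}-L(\lambda(u))\}/\widehat{\mathrm{se}}\{\lambda(u)\}$, which is a function of $\mathcal O$ and $u$. Put $u(T)=T_+/\|T_+\|$, with a fixed choice when $T_+=0$. Coverage and (14) imply, for every $\eta>0$,

$$\liminf_nP\{D(u(T))\ge u(T)^\top T-\eta\}\ge1-\beta.$$

By (13), we may replace $T$ by $T'$ at a cost of $2\delta$. Since $\|T_+'\|^2$ has the law of $Q$,

$$\liminf_nP\{D(u(T'))\ge x\}\ge P\{Q\ge(x+\eta)^2\}-\beta-2\delta.$$

The probability on the left is an average over $(\theta,T')$, whose law does not depend on $n$. The reverse Fatou lemma gives a fixed $\theta$ and fixed weights for which the same lower bound holds for the limit superior. Taking $\eta$ and $\delta$ small proves (8).

For a two-sided band, apply the same argument to $(U-\bar G)/\widehat{\mathrm{se}}$, using $u(-T)$ and replacing $T$ by $-T'$. Both distances are then bounded below at the same weights $\lambda(u(T'))$, outside events of total limiting probability at most $2\beta+4\delta$. Add the distances and apply reverse Fatou to obtain (9). ∎

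### C.2 PROOF OF COROLLARY 4

Negating $\zeta$ preserves the class of feedback experiments. Applying Theorem 2 to each side at level $\beta/2$ gives the upper bound.

For the lower bound, let $0<x<\sqrt{H/2}-\sqrt{5/2}$. Then

$$x^2<x\sqrt{H/2}<H/2-\sqrt{5H/4}.$$

Since $\operatorname{Var}Q=\frac54\sum_kv_k^2\le5H/4$, Cantelli's inequality gives $P(Q>x^2)>1/2\ge2\beta$. The right side of (9) is positive for small $\varepsilon$, which excludes every multiplier below $x$. ∎

## D PROOF OF THEOREM 5

Fix a budget and its level $\beta$. Constants in this appendix do not depend on $d$. The numbers $v_k$ are $1/d,\dots,1/2,1$.

### D.1 UNIFORM LINEARIZATION

Condition on $\mathcal F_{k-1}$ and work on the pooled suffix of size $M=M_k$. Write $g=g_k(1-q)$ and $\pi_i$ for the population allocation of record $i$. Let $\widehat g$ be the mean signal of the $\lceil M^{3/4}\rceil$ lowest-ranked records with $a_i>0$. Define $\widehat\sigma_k^2$ as the sample variance of $a_i(\Gamma_{ki}-\widehat g)$.

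A known propensity makes the signal unbiased. Together with $\sum_ia_i=qM$, this gives the identity

$$M(\bar G_k-G_k)=\sigma_k\sum_i\psi_{ki}+\sum_i(a_i-\pi_i)(\Gamma_{ki}-g).$$

The following bounds hold with conditional probability $1-O(M^{-2})$, and $\widetilde O$ hides powers of $\log M$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $a_i\ne\pi_i$ for only $\widetilde O(M^{1/2})$ records. Their ranks are within $\widetilde O(M^{-1/2})$ of $1-q$, and the ranks used in $\widehat g$ are within $O(M^{-1/4})$.

Given all ranks, these sets are fixed, and the variables $\Gamma_{ki}-g_k(R_{ki})$ are independent, centered, and bounded. Hoeffding's inequality and the Hölder condition yield

$$\sum_i(a_i-\pi_i)(\Gamma_{ki}-g)=\widetilde O(M^{1/4}+M^{(1-\gamma)/2}),\qquad\widehat g-g=\widetilde O(M^{-3/8}+M^{-\gamma/4}).$$

Hoeffding's inequality also gives $\sum_i\psi_{ki}=\widetilde O(M^{1/2})$ and $\widehat\sigma_k^2-\sigma_k^2=\widetilde O(M^{-1/2}+|\widehat g-g|)$.

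Define

$$\widehat T_k=\frac{\sqrt m\,(\bar G_k-G_k)}{\widehat\sigma_k},\qquad T_k=\frac{v_k}{\sqrt m}\sum_{i\in I_k\cup\dots\cup I_d}\psi_{ki}.$$

For some $\kappa>0$ and all large $m$, the preceding bounds give $|\widehat T_k-T_k|\le\sqrt{v_k}M_k^{-\kappa}$. Outside an event of probability $O\{\sum_{i\ge1}(im)^{-2}\}$,

$$\|\widehat T-T\|^2\le m^{-2\kappa}\sum_{i\ge1}i^{-1-2\kappa}\to0.\tag{15}$$

### D.2 A COMPARISON UNIFORM IN THE NUMBER OF VERSIONS

We use Lindeberg's replacement method. Let $t$ be the $(1-\beta)$ quantile of $\|(B\xi)_+\|^2$. By (7), $t\le\bar c=O(H)$. Also $\bar c\ge H/2$, since expected shortfall is at least the mean.

Fix $\eta\in(0,1)$. Let $Z$ be standard normal, and let $U$ have a smooth symmetric density supported on $[-1,1]$. Define

$$F(x)=\sum_kE(x_k+\eta v_k^{3/4}Z)_+^2,\qquad h(u)=E(u-t+\eta\sqrt H\,U)_+,\qquad f=h\circ F.$$

Since $\sum_kv_k^{3/2}<3$ and $H\ge1$,

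$$(\|x_+\|^2-t)_+\le f(x)\le(\|x_+\|^2-t)_++4\eta\sqrt H.\tag{16}$$

The mixed partials $h''(F)\,\partial_kF\,\partial_lF$ of $f$ are nonnegative.

We have $\|\nabla F\|^2\le4F$, $0\le\partial_k^2F\le2$, and $|\partial_k^3F|\le\eta^{-1}v_k^{-3/4}$. Further, $0\le h'\le1$, $h''=O(H^{-1/2})$, and $h'''=O(H^{-1})$. The last two derivatives vanish above $t+\eta\sqrt H=O(H)$. The chain rule therefore gives, uniformly in $x$,

$$|D^3f(x)[y,y,y]|\le K_1\Big\{\sqrt H\,\|y\|^3+\sum_kv_k^{-3/4}|y_k|^3\Big\},\tag{17}$$

where $K_1$ depends only on $\eta$ and $\beta$.

A record in cohort $j$ adds $y=(m^{-1/2}v_k\psi_k\mathbf 1\{k\le j\})_k$ to $T$. Working backward through the records, replace $y$ by $y^0=(m^{-1/2}v_kZ\mathbf 1\{k\le j\})_k$, with a new independent $Z$ each time. The replacements sum to a copy of $B\xi$.

At each step, condition on the past, integrate out the later replacements, and expand to second order. Both increments have mean zero. Their variances agree, and each covariance of $y$ is at most that of $y^0$. As the mixed partials are nonnegative, the second-order term for $y$ is at most that for $y^0$.

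It remains to sum the remainders (17). The $\psi_k$ are uniformly bounded. For $i=d-j+1$, we have $\sum_{k\le j}v_k^2\le2/i$, so $E\|y\|^3+E\|y^0\|^3=O\{(mi)^{-3/2}\}$. Coordinate $k$ receives $m/v_k$ increments. The total remainder is hence at most a constant times

$$\sqrt H\sum_{i\ge1}m(mi)^{-3/2}+m^{-1/2}\sum_kv_k^{5/4}=O\big(\sqrt{H/m}\big).$$

With (16), this gives

$$E(\|T_+\|^2-t)_+\le\beta(\bar c-t)+\{4\eta+O(m^{-1/2})\}\sqrt H.$$

On the other hand,

$$(\sqrt{\bar c}+\delta/2)^2-t\ge\bar c-t+\delta\sqrt{H/2}.$$

Choose $\eta$ with $4\eta<\beta\delta/\sqrt2$. Markov's inequality gives $P(\|T_+\|>\sqrt{\bar c}+\delta/2)\le\beta$ for all large $m$. Equations (15) and (5), followed by a union bound over budgets, complete the proof. ∎
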